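# Deterministic Noise-Robust Clustering Without Separation Needs About 2k Clusters in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a deterministic clustering algorithm with a bin for noise can be robust on every input, so that adding a small fraction of points reassigns only a small fraction of the others. Suppose the algorithm must return clusters of bounded diameter, with a small bin, whenever the data consists of $k$ large groups of diameter $r$. The groups need not be separated. We prove that in Euclidean space of sufficiently high dimension it needs at least $2k-s(k)$ clusters, where $s(k)$ is the number of ones in the binary expansion of $k$. With fewer, an arbitrarily small fraction of noise reassigns an $\Omega(k^{-4})$ fraction of some dataset. Conversely, in every metric space a polynomial-time algorithm succeeds with $2k-1$ clusters of diameter $12kr$. The threshold is therefore exact when $k$ is a power of two. In high dimension the factor $k$ in the diameter is also necessary, for any number $K$ of clusters, if only an $O(1/K)$ fraction of the points may be reassigned.

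## 1. Introduction

A clustering is useful only if it reflects the groups in the data, and it can be trusted only if a little noise does not overturn it. These requirements conflict. Ackerman et al. (2013) showed that a $k$-clustering algorithm that detects well-separated clusters can be disrupted by $k$ added points.

Ben-David & Haghtalab (2014) compared two remedies: allowing additional clusters, and allowing a bin that collects noise. They showed that running $k$-means with additional clusters can fail. They also showed that an algorithm with a bin preserves the partition when the clean data consists of balanced, well-separated balls.

That guarantee concerns inputs whose correct partition is unambiguous. It leaves the general question open: can a useful algorithm be robust on *every* input, and what does it need in order to be so?

We answer this question for deterministic algorithms. We keep the assumption of $k$ balanced groups of diameter $r$, and drop separation. Our notion of usefulness is weak: on such data the bin should be small, and the clusters should have diameter at most some $M$. The answer has three parts.

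- **A bin is not enough.** In sufficiently high Euclidean dimension, at least $2k-s(k)\ge 2k-\log_2k-1$ clusters are needed, however large $M$ is. This holds if the bin takes at most a $1/(2s(k))$ fraction of the data and noise may reassign at most a $c/k^4$ fraction, for an absolute constant $c$ (Theorem 3).
- **A bin and $2k-1$ clusters are enough.** For any prescribed reassignment fraction and minimum group weight, a polynomial-time algorithm is robust on every input in every metric space, and achieves $M=12kr$ (Theorem 1).
- **More clusters do not remove the factor $k$.** In high dimension, an algorithm with $K$ clusters and reassignment fraction $\gamma\le1/120$ must have $M=\Omega(kr/(1+\gamma K))$, if its bin takes at most a quarter of the data (Theorem 4).

The lower bounds assume nothing about running time or invariance. They apply in particular to deterministic approximation algorithms for $k$-means and $k$-medians (Corollary 1).

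The number $2k-1$ counts the nodes of a binary tree with $k$ leaves. As two groups drift apart, a robust algorithm must pass gradually from one cluster to two. It has no consistent way to decide which group inherits the old cluster, so for a while the parent and both children must exist together. Our lower bound forces this to happen at all levels at once.

Sections 4 and 5 define the algorithm and the measures. Section 6 proves the positive results and Section 7 the lower bounds. Section 8 gives the consequences for objective-based clustering.

## 2. Related Work

The closest work is that of Ben-David & Haghtalab (2014). Later guarantees for clustering amid noise also assume an identifiable target partition (Balcan et al., 2014; Dutta et al., 2017; Kushagra et al., 2017). Earlier negative results concern algorithms without a bin (Ackerman et al., 2013), particular methods (Hennig, 2008), or changes to the distances (Kleinberg, 2002; Ackerman & Moore, 2016). Ben-David et al. (2006) identified symmetry as a source of instability. Our lower bounds also cover algorithms that break symmetry deliberately.

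Randomized algorithms can have low average sensitivity or be replicable (Yoshida & Ito, 2022; Esfandiari et al., 2023; Li et al., 2025). Algorithms that are given their previous output can limit reassignments (Chakraborty et al., 2025). Our lower bounds do not apply to those models. Sensitivity lower bounds for other approximation problems appear in Fleming & Yoshida (2024) and Yoshida & Zhang (2026).

Several of our tools have precedents. Yoshida & Zhou (2021) used Ramsey theory against deterministic low-sensitivity matching. Placing a fixed vector on varying sets of coordinates is a device of Matoušek & Rödl (1995). Topological obstructions to stable choices appear in Chase et al. (2024) and Dym et al. (2024). Our algorithm draws on robust single linkage (Chaudhuri & Dasgupta, 2010), interleavings of cluster hierarchies (Rolle & Scoccola, 2024), and the normalized co-membership matrices of Peng & Wei (2007).

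## 3. Preliminaries

A *dataset* $X$ is a finite subset of a metric space $(E,d)$. We write $n=|X|$, and $B(x,r)$ for the closed ball in $X$. The *mass* of a subset is its size divided by $n$. We fix a total order on $E$, such as the lexicographic order on $\mathbb R^D$.

A *$K$-algorithm* $\mathcal A$ is a function that assigns to each dataset a labeling $\mathcal A(X):X\to\{0,1,\dots,K\}$. The points labeled $0$ form the *bin*. The other labels define the *clusters*, some of which may be empty. A *renaming* is a permutation of the labels that fixes $0$.

For $p\ge1$, the cost of a labeling is
$$\operatorname{cost}_p=\sum_{\text{clusters }C}\ \inf_{o\in E}\sum_{x\in C}d(x,o)^p .$$
The bin is free. Let $\mathrm{OPT}_{k,p}(X)$ be the least cost with $k$ clusters and an empty bin. An algorithm has *ratio* $\alpha$ if its cost is always at most $\alpha\,\mathrm{OPT}_{k,p}(X)$. The cases $p=1,2$ are $k$-medians and $k$-means.

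Besides Menger's theorem, we use two classical results.

**Product Ramsey theorem** (see Graham et al., 1990). *For all positive integers $h,m,m'$ and every finite number of colors, there is $D'$ with the following property. For any coloring of the $h$-tuples of $m$-subsets of $\{1,\dots,D'\}$, there are $m'$-subsets $F_1,\dots,F_h$ such that all tuples whose $j$-th entry lies in $F_j$ for every $j$ have the same color.*

**Poincaré–Miranda theorem** (Miranda, 1940). *Let $f:[0,U]^h\to\mathbb R^h$ be continuous. If each $f_j$ is positive on the face $u_j=0$ and negative on the face $u_j=U$, then $f$ has a zero.*

## 4. The Graded Linkage Paradigm

Cutting a hierarchy at one level is unstable, because a merge can move across that level. Our algorithm instead lets each point read the hierarchy at its own level.

The parameters are $k$, a minimum group mass $\rho\in(0,1]$, and a tolerance $\zeta\in(0,\rho/40]$. For $r\ge0$, consider the symmetric nonnegative matrices $Z\in\mathbb R^{X\times X}$ that satisfy
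$$Z_{xy}=0\ \text{ if } d(x,y)>r,\qquad Z_{xy}\le Z_{yy}\le\frac1{\rho n},\qquad \sum_yZ_{xy}\le1,\qquad \operatorname{tr}Z\le k .$$
The *deficit* of $X$ at scale $r$ is
$$\operatorname{def}_X(r)=1-\frac1n\max_Z\sum_{x,y}Z_{xy}.$$
It is nonincreasing in $r$ and changes only at pairwise distances. It vanishes at $r=\operatorname{diam}(X)$, as the constant matrix $1/n$ shows.

**Definition 1 (Graded Linkage).**

1. For $t\in[0,1]$, let $r_t$ be the least $r$ with $\operatorname{def}_X(r)\le(2-t)\zeta$.
2. Let $W_X=\{x:|B(x,r_0)|\ge\rho n/2\}$. Put all other points in the bin.
3. Let $G_t$ be the graph on $X$ that joins points at distance at most $6r_t$. For $x,y\in W_X$, write $x\approx_t y$ if $G_t$ has at least $(6-t)\zeta n$ vertex-disjoint paths from $B(x,r_t)$ to $B(y,r_t)$. A single vertex counts as a path.
4. Let $t_X(x)$ be the rank of $x$ in $X$, divided by $n$. Label $x\in W_X$ by the set $\{y\in W_X:y\approx_{t_X(x)}x\}$. Points labeled by the same set form a cluster.

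This takes polynomially many linear programs and maximum-flow computations. The algorithm is not given a radius.

## 5. Measures of Robustness

**Definition 2 ($(\varepsilon,\gamma)$-robust).** *An algorithm $\mathcal A$ is $(\varepsilon,\gamma)$-robust if the following holds for all $I\subseteq X$ with $|X\setminus I|\le\varepsilon|X|$. After a renaming, $\mathcal A(I)$ and $\mathcal A(X)$ disagree on at most $\gamma|X|$ points of $I$.*

Ben-David & Haghtalab (2014) measure disagreement by the Rand distance, the fraction of pairs on which two partitions differ. For $\varepsilon\le1/2$, Definition 2 gives Rand distance at most $4\gamma$.

Conversely, suppose the Rand distance is at most $\tau^2$. Then no row or column of the contingency table has two cells of mass above $\tau$, so the partitions agree outside mass $(K+1)^2\tau$. The two notions thus agree up to a polynomial change of parameters, except that we match bin to bin, as Hennig (2023) recommends.

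Ben-David & Haghtalab also allow a different algorithm to be run on $I$. This does not avoid our lower bounds. If $\mathcal A(X)$ is close to one fixed labeling of $I$ for all small noise sets, including the empty one, then it is close to $\mathcal A(I)$.

A constant output is robust, so we also need to say on which inputs the algorithm should respond to structure.

**Definition 3 (clusterable).** *A dataset is $(k,\rho,r;\zeta)$-clusterable if all its points outside a set of mass at most $\zeta$ can be divided into at most $k$ groups, each of diameter at most $r$ and mass at least $\rho$.*

Nothing is assumed about the distances between groups.

## 6. Robustness of Graded Linkage

### GROUPS OF BOUNDED IMBALANCE

**Theorem 1.** *Let $k\ge1$ and $\rho,\gamma\in(0,1]$. Set $\zeta=\min\{\rho,\gamma\}/40$ and $\varepsilon=\gamma\zeta/(40k)$. In every metric space, Graded Linkage is an $(\varepsilon,\gamma)$-robust $(2k-1)$-algorithm whose bin has mass at most $4\zeta$. On every $(k,\rho,r;\zeta)$-clusterable dataset, its clusters have diameter at most $12kr$.*

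The proof uses three lemmas. Call $x$ *$r$-dense* if $|B(x,r)|\ge\rho n/2$.

**Lemma 1.** *If $\operatorname{def}_X(r)\le2\zeta$, then at most $4\zeta n$ points are not $r$-dense, and there are no $k+1$ points that are $r$-dense and pairwise more than $4r$ apart.*

*Proof.* Take an optimal $Z$. Its row sums fall short of $1$ by at most $2\zeta n$ in total. The row of a point that is not dense sums to less than $1/2$, which gives the first claim.

Suppose $x_0,\dots,x_k$ contradict the second claim, and let $T_i=\sum_{y\in B(x_i,2r)}Z_{yy}$. These balls are disjoint, so $\sum_iT_i\le k$. Every row indexed by a point of $B(x_i,r)$ sums to at most $\min\{1,T_i\}$. The total shortfall is therefore at least
$$\frac{\rho n}2\sum_i\max\{0,1-T_i\}\ge\frac{\rho n}2>2\zeta n,$$
a contradiction. □

**Lemma 2.** *Each $\approx_t$ is an equivalence relation with at most $k$ classes, each of diameter at most $12kr_t$. Points of $W_X$ within distance $4r_t$ are equivalent. The partition becomes coarser as $t$ grows.*

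*Proof.* As $t$ grows, $r_t$ does not decrease and fewer paths are required. This gives the last claim, and shows that all points of $W_X$ are $r_t$-dense.

By Menger's theorem, $x\approx_ty$ holds exactly when no set of fewer than $(6-t)\zeta n$ vertices separates their balls. Each ball is a clique of $G_t$ with more than $6\zeta n$ vertices, so it stays nonempty and connected when such a set is deleted. Hence the relation is reflexive and transitive.

If $d(x,y)\le4r_t$, the union of the two balls is a clique, so $x\approx_ty$. By Lemma 1 there are at most $k$ classes.

If $x\approx_ty$, there are more than $4\zeta n$ disjoint paths between their balls. One of them contains only $r_t$-dense points, so $x$ and $y$ are joined by a path of dense points. On a shortest such path, alternate vertices are pairwise more than $6r_t$ apart. By Lemma 1 it has at most $2k$ vertices, so $d(x,y)\le12kr_t$. □

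**Lemma 3.** *Let $I\subseteq X$ with $|X\setminus I|\le\varepsilon|X|$, and put $\theta=2\varepsilon/\zeta$. Then $|\operatorname{def}_I(r)-\operatorname{def}_X(r)|\le2\varepsilon$ for all $r$. If $x,y\in W_I\cap W_X$ are equivalent at level $t\le1-\theta$ in one of the two datasets, they are equivalent at level $t+\theta$ in the other.*

*Proof.* Let $n=|X|$. A feasible matrix for $X$ restricts to a feasible matrix for $I$, and its sum drops by at most $2\varepsilon n$. A feasible matrix for $I$ becomes feasible for $X$ when padded with zeros and multiplied by $|I|/n$. Its normalized sum is then multiplied by $(|I|/n)^2\ge1-2\varepsilon$. This proves the first claim.

Consequently $r_{t+\theta}$ in either dataset is at least $r_t$ in the other. Passing from $X$ to $I$ destroys at most $\varepsilon n$ disjoint paths, while the required number drops by at least $\theta\zeta n=2\varepsilon n$. Passing from $I$ to $X$ destroys none, and
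$$(6-t)\zeta|I|\ge(6-t)\zeta n-6\zeta\varepsilon n\ge(6-t-\theta)\zeta n.\qquad\square$$

*Proof of Theorem 1.* By Lemma 2, the classes at all levels form a laminar family of unions of at most $k$ level-$0$ classes. Such a family has at most $2k-1$ members. Lemma 1 bounds the bin.

Suppose $X$ is $(k,\rho,r;\zeta)$-clusterable. The matrix that equals $1/|Q|$ on $Q\times Q$ for each group $Q$, and $0$ elsewhere, is feasible at scale $r$. So $r_1\le r$. Each cluster lies in a class, and Lemma 2 bounds its diameter.

For robustness, let $I\ne X$ be as in Lemma 3, so that $\theta n\ge\varepsilon n\ge1$. Put $W=W_I\cap W_X$. Then $|I\setminus W|\le8\zeta n$ and $|X\setminus W|\le9\zeta n$.

In either dataset, the ball $B(x,r_0)$ of a point outside the bin has at least $\rho n/4\ge10\zeta n$ points, so it meets $W$. Hence every level-$0$ class meets $W$. It follows that, within each dataset, a label is determined by its intersection with $W$.

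The partition for $X$ changes at no more than $k-1$ levels. Consider $x\in W$ for which $t=t_X(x)$ is more than $2\theta$ away from these levels and from $0$ and $1$. Put $t'=t_I(x)$, so $|t-t'|\le\varepsilon\le\theta$.

By Lemma 3, the partition of $W$ given by $I$ at level $t'$ lies between those given by $X$ at levels $t'-\theta$ and $t'+\theta$. Both of these equal the one at level $t$. So the two labels of $x$ have the same intersection with $W$.

Match labels that have the same intersection with $W$. The number of disagreements is at most
$$8\zeta n+(k+1)(4\theta n+1)\le8\zeta n+10k\theta n\le\gamma n.\qquad\square$$

The additional clusters disappear on separated data. If there are exactly $k$ groups, pairwise more than $12kr$ apart, then at every level each group occupies exactly one class. The algorithm then returns $k$ clusters, which recover the groups outside the bin.

### GROUPS OF ARBITRARY SIZE

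The minimum group mass can be removed at the price of more clusters.

**Theorem 2.** *For all $k\ge1$ and $\gamma\in(0,1]$ there are $\varepsilon,\xi>0$ and a polynomial-time $(\varepsilon,\gamma)$-robust algorithm, valid in every metric space, with at most $(k+1)(2k-1)$ clusters and a bin of mass at most $\gamma$. On every $(k,0,r;\xi)$-clusterable dataset, its clusters have diameter at most $12kr$.*

*Proof.* Let $\gamma'=\rho_0=\gamma/(2k+2)$. For $j=0,\dots,k$, put $\zeta_j=\rho_j/40$ and $\rho_{j+1}=\zeta_j/(8k)$. Let $\xi=\zeta_k/8$.

Let $\mathcal A_j$ be Graded Linkage with parameters $\rho_j,\zeta_j$. Let $R_j(\tau)$ be the least scale at which its deficit is at most $\tau\zeta_j$. The clusters of $\mathcal A_j$ have diameter at most $12kR_j(1)$.

Let $\lambda_j$ be the length of the set
$$\{t\in[0,1/4]:\ R_j(1-t)\le\min_iR_i(1/4+t)\}.$$
By monotonicity this set is an initial interval. An index that minimizes $R_j(1/2)$ has $\lambda_j=1/4$.

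Divide $(0,1]$ into consecutive half-open intervals with lengths proportional to the $\lambda_j$. A point whose normalized rank is in interval $j$ receives its label from $\mathcal A_j(X)$. Different $j$ use different cluster labels and share the bin, whose mass is at most $\sum_j4\zeta_j\le\gamma$.

Suppose $X$ is $(k,0,r;\xi)$-clusterable. For some $i\le k$, no group has mass in $[\rho_{i+1},\rho_i)$. The groups of mass at least $\rho_i$ then miss mass at most $\xi+k\rho_{i+1}\le\zeta_i/4$, so $R_i(1/4)\le r$. Every $j$ with $\lambda_j>0$ therefore has $R_j(1)\le r$, which gives the diameter bound.

By the first claim of Lemma 3, noise changes each $\lambda_j$ by at most $\theta=2\varepsilon/\zeta_k$. Since $\sum_j\lambda_j\ge1/4$, each endpoint moves by $O(k\theta)$, and $O(k^2\theta n)$ points change interval. For small enough $\varepsilon$, Theorem 1 bounds the remaining disagreements by $(k+1)\gamma'n=\gamma n/2$, and the total is at most $\gamma n$. □

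## 7. Non-robustness with Fewer or Tighter Clusters

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge2$, $s=s(k)$, $K<2k-s$ and $\gamma=c_0/k^4$. For all $\varepsilon>0$ and $M\ge1$ there are $D$ and $n_0$ such that, for every $(\varepsilon,\gamma)$-robust $K$-algorithm on $\mathbb R^D$ and every multiple $n$ of $n_0$, some $(k,\frac1{sk},1;0)$-clusterable dataset of size $n$ receives either a bin of mass above $\frac1{2s}$ or a cluster of diameter above $M$.*

When $k$ is a power of two, the groups have equal size, the bin may hold half of the data, and $2k-2$ clusters still fail.

**Theorem 4.** *Let $k,K\ge1$, $0<\gamma\le1/120$ and $\varepsilon>0$. There are $D$ and $n_0$ such that, for every $(\varepsilon,\gamma)$-robust $K$-algorithm on $\mathbb R^D$ and every multiple $n$ of $n_0$, some $(k,\frac1k,1;0)$-clusterable dataset of size $n$ receives either a bin of mass above $1/4$ or a labeling with*
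$$\operatorname{cost}_1>10^{-5}\,\frac{kn}{1+\gamma K}.$$

In both theorems $D$ is independent of $n$. We assume throughout that $\varepsilon\le\gamma$, which loses nothing.

### FORCING SYMMETRY

An algorithm may use coordinates to break ties. We first find a subspace on which this does not help it.

Consider finitely supported vectors with one *site coordinate* and $h$ *blocks* of coordinates, each block indexed by the positive integers. Let $S_j$ shift block $j$ forward by one position. For $g\in\mathbb Z_{\ge0}^h$, put $S^g=\prod_jS_j^{g_j}$.

A *template* is a finitely supported probability measure $\mu$ on such vectors, with weights that are multiples of $1/n$. An *embedding* maps an initial segment of each block increasingly into a corresponding block of $D'$ coordinates of $\mathbb R^D$, where $D=hD'+2$. One of the two remaining coordinates is the site coordinate.

Given an embedding, the dataset $X_\mu$ has $n\mu(v)$ copies of each vector $v$. To make the copies distinct, displace the $i$-th by $i\iota/n$ along the last coordinate, where $\iota>0$ is as small as we wish. Then $|X_\mu\cap X_\nu|=n(1-\mathrm{TV}(\mu,\nu))$, where TV is total variation distance.

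Let $P^\mu_a(v)$ be the mass of the copies of $v$ that have label $a$ in $\mathcal A(X_\mu)$. For a renaming $\pi$, define
$$\operatorname{err}(\mu,\nu;\pi)=1-\tfrac1n\bigl|\{x\in X_\mu\cap X_\nu:\ \mathcal A(X_\nu)(x)=\pi(\mathcal A(X_\mu)(x))\}\bigr|.$$
Errors are subadditive under composition of renamings. Write $\mu\to_\pi\nu$ if the error is at most $3\gamma$.

Applying robustness twice, with $I=X_\mu\cap X_\nu$, gives
$$\mathrm{TV}(\mu,\nu)\le\varepsilon\ \Longrightarrow\ \mu\to_\pi\nu\ \text{ for some }\pi.\tag{1}$$
Directly from the definition,
$$\mu\to_\pi\nu\ \Longrightarrow\ \sum_a\|P^\mu_a-P^\nu_{\pi a}\|_1\le6\gamma.\tag{2}$$

**Lemma 4.** *For every finite family $\mathcal T$ of templates and every $J$, there is $D'$, independent of $n$ and $\mathcal A$, for which some embedding has the following properties. For all $\mu,\nu\in\mathcal T$, all $g\in\{0,\dots,J\}^h$ and all $\pi$:*

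*(a) if $\mu\to_\pi\nu$, then $S^g\mu\to_\pi S^g\nu$;*

*(b) if $\mu\to_\pi S^g\mu$, then $\sum_a\|P^\mu_a-S^gP^\mu_{\pi a}\|_1\le7\gamma$.*

*Proof.* Suppose $\mathcal T$ uses the first $m$ coordinates of each block. An $h$-tuple of $m$-subsets of $\{1,\dots,D'\}$ determines the datasets $X_\mu$ for $\mu\in\mathcal T$. Color the tuple by two lists:

- the truth values of all the statements $\mu\to_\pi\nu$;
- all the numbers $P^\mu_a(v)$, rounded so finely that equal roundings imply total difference at most $\gamma$ for each $\mu$.

The number of colors is bounded independently of $n$. The product Ramsey theorem gives sets $F_j$ of size $m+J$ on which the color is constant. Embed along these sets.

Applying $S^g$ now amounts to choosing other $m$-subsets of the $F_j$. This proves (a). It also gives $\sum_b\|P^{S^g\mu}_b-S^gP^\mu_b\|_1\le\gamma$, which together with (2) proves (b). □

### THE NUMBER OF CLUSTERS

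Write $k=\sum_{c=1}^s2^{h_c}$ and $h=\sum_ch_c$. We may assume that $M$ is an integer. Give each *site* $c$ its own set of $h_c$ blocks. The data at site $c$ will lie near the $2^{h_c}$ corners of a box with adjustable sides.

Choose an even $N\ge h/\varepsilon$, and then a sufficiently large $L$. In block $j$, let
$$\phi_j=L^{-1/2}\sum_{t=1}^L(-1)^te_t,\qquad\text{so that}\qquad\|S_j^i\phi_j-(-1)^i\phi_j\|^2=2i/L\quad(i\le L).$$
Thus a shift nearly negates $\phi_j$.

Put $U=2hNM$. For $u\in\{0,\dots,U\}^h$, define $\mu_u$ as follows. Draw a site $c$ uniformly. Independently, draw $z$ and indices $i_j$ uniformly from $\{0,\dots,N-1\}$. Output the vector with site coordinate $c(M+1)$ whose block $j$ is
$$\frac1{2h}\Bigl\lfloor\frac{u_j+z}N\Bigr\rfloor\,S_j^{i_j}\phi_j$$
if $j$ belongs to $c$, and zero otherwise. Take $n_0=sN^{h+1}$.

Group the points by the site and the parities of its indices $i_j$, dividing coincident copies accordingly. This gives $k$ groups of mass at least $1/(sk)$. As $z$ varies, each coefficient varies by at most $1/(2h)$. For large $L$ and small $\iota$, the groups therefore have diameter at most $1$.

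Call $u,u'$ *adjacent* if $\|u-u'\|_\infty\le1$. Then
$$\mathrm{TV}(\mu_u,S_j\mu_u)\le1/N\le\varepsilon,\qquad \mathrm{TV}(\mu_u,\mu_{u'})\le h/N\le\varepsilon\ \text{ for adjacent }u,u'.$$

Apply Lemma 4 to this family with $J=1$. Suppose, for a contradiction, that on every $X_{\mu_u}$ the bin has mass at most $1/(2s)$ and all clusters have diameter at most $M$. Then each cluster lies in one site, and each site has mass at least $1/(2s)$ outside the bin.

For each $u$ and $j$, use (1) to choose $\pi_j$ with $\mu_u\to_{\pi_j}S_j\mu_u$. If $u_j=0$, then $S_j\mu_u=\mu_u$, and we choose the identity. The permutations $\pi_1,\dots,\pi_h$ divide the labels $1,\dots,K$ into orbits.

An orbit *reveals* block $j$ if its labels can be given signs that are flipped by $\pi_j$ and preserved by every other $\pi_i$. An orbit that reveals $b$ blocks maps onto $\{\pm1\}^b$, so it has at least $2^b$ labels.

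An orbit is *heavy* if each of its clusters has mass above $12\gamma$. By Lemma 4(b), the masses of $a$ and $\pi_ja$ differ by at most $7\gamma$. Hence every label in an orbit that is not heavy has mass at most $12\gamma K$, and these labels have total mass at most $12\gamma K^2$.

Lemma 4(b) also shows that, for $a$ in a heavy orbit and every $i$,
$$\text{the supports of }P^{\mu_u}_a\text{ and }S_iP^{\mu_u}_{\pi_ia}\text{ intersect.}\tag{3}$$
Shifts preserve sites, so every heavy orbit lies in one site.

For a block $j$ of site $c$, let $H_j(u)$ be the mass of the points of site $c$, outside the bin, whose orbit does not reveal $j$. Put $\beta=18\gamma K^2$.

**Lemma 5.** *If $u_j=0$, then $H_j(u)\ge1/(2s)$. If $u_j=U$, then $H_j(u)\le\beta$. If $u,u'$ are adjacent, then $|H_j(u)-H_j(u')|\le\beta$.*

*Proof.* If $u_j=0$, then $\pi_j$ is the identity, so no orbit reveals $j$.

If $u_j=U$, block $j$ of every point of site $c$ is close to $M\phi_j$ or to $-M\phi_j$. These two sides are more than $M$ apart, so each cluster of the site lies on one side. The shift $S_j$ exchanges the sides, and the other shifts preserve them. By (3), the sides give signs showing that every heavy orbit of the site reveals $j$.

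Now let $u,u'$ be adjacent, with permutations $\pi_i$ and $\pi'_i$. Choose $\sigma$ with $\mu_u\to_\sigma\mu_{u'}$. By Lemma 4(a), there are two chains
$$\mu_u\to_{\pi_i}S_i\mu_u\to_\sigma S_i\mu_{u'},\qquad \mu_u\to_\sigma\mu_{u'}\to_{\pi'_i}S_i\mu_{u'}.$$
Each composition has error at most $6\gamma$. Therefore $\sigma\pi_i$ and $\pi'_i\sigma$ agree on every label of mass above $12\gamma$.

It follows that $\sigma$ maps each heavy orbit for $u$ isomorphically onto an orbit for $u'$, which reveals the same blocks. The other labels have total mass at most $12\gamma K^2$ at $u$. With (2), this gives $|H_j(u)-H_j(u')|\le12\gamma K^2+6\gamma\le\beta$. □

*Proof of Theorem 3.* We have $\beta<72c_0/k^2$, $3^{h_c}\le k^{1.6}$, and $s,h_c\le1+\log_2k$. So a small enough absolute $c_0$ ensures that
$$(h_c+2)\beta<\frac{3^{-h_c}}{4s}\quad\text{for every }c.\tag{4}$$

Number the blocks of site $c$ by $\ell=1,\dots,h_c$, and give its $\ell$-th block the target $3^{-\ell}/(2s)$. Each target lies strictly between $\beta$ and $1/(2s)$.

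Extend the functions $H_j$ multilinearly over the cells of the grid. By Lemma 5 and the Poincaré–Miranda theorem, they all meet their targets at some point of $[0,U]^h$. Let $u$ be a corner of a cell containing that point. All corners of the cell are adjacent to $u$, so every $H_j(u)$ is within $\beta$ of its target.

Fix $c$ and $\ell\in\{0,\dots,h_c\}$. Consider the points of site $c$, outside the bin, whose orbit reveals blocks $\ell+1,\dots,h_c$ of that site but not block $\ell$. For $\ell=0$ the last condition is omitted. Their mass is at least
$$\frac1{2s}\Bigl(3^{-\ell}-\sum_{\ell'>\ell}3^{-\ell'}\Bigr)-(h_c+1)\beta\ \ge\ \frac{3^{-h_c}}{4s}-(h_c+1)\beta\ >\ \beta,$$
where the last step is (4). Some heavy orbit of site $c$ is therefore of this kind, and it has at least $2^{h_c-\ell}$ labels.

Different pairs $(c,\ell)$ give different orbits. Hence
$$K\ge\sum_{c=1}^s\sum_{\ell=0}^{h_c}2^{h_c-\ell}=2k-s,$$
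a contradiction. □

### THE DIAMETER OF CLUSTERS

*Proof of Theorem 4.* Put $M=10^{-5}k/(1+\gamma K)$. Choose a multiple $q$ of $k$ with $q\ge\max\{4K,k/M\}$. Choose multiples $N$ and $L$ of $q$, with $N\ge q/\varepsilon$ and $L$ sufficiently large.

Use one block, with shift $S$, and the orthonormal vectors
$$\phi=\sqrt{2/L}\sum_{t=1}^L\cos(2\pi t/q)\,e_t,\qquad \psi=\sqrt{2/L}\sum_{t=1}^L\sin(2\pi t/q)\,e_t.$$
The vector $S^i\phi$ is within $2\sqrt{i/L}$ of $\cos(2\pi i/q)\phi+\sin(2\pi i/q)\psi$.

Let $\mu$ be uniform on $\{\frac k8S^i\phi:0\le i<N\}$, and let $n_0=N$. For large $L$ and small $\iota$, the copies of the $i$-th vector lie within $\min\{M/2,1/10\}$ of vertex $i \bmod q$ of a regular $q$-gon of radius $k/8$. Dividing the polygon into $k$ equal arcs gives groups of mass $1/k$ and diameter at most $\pi/4+1/5<1$.

Apply Lemma 4 to $\{\mu\}$ with $J=q$. Let $Q_a$ be the measure that $P^\mu_a$ induces on $\mathbb Z_q$, and let $T$ denote rotation by one step. For $0\le g<q$ we have $\mathrm{TV}(\mu,S^g\mu)\le\varepsilon$. So (1) and Lemma 4(b) give
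$$\sum_{a=1}^K\ \min_{1\le b\le K}\|Q_a-T^gQ_b\|_1\le7\gamma.\tag{5}$$

Suppose the bin has mass at most $1/4$ and $\operatorname{cost}_1\le Mn$. Call a nonempty cluster *tight* if its average distance to its center is at most $4M$. Tight clusters have total mass at least $1/2$.

Fix a tight cluster $a$ of mass $m_a$. At least three quarters of it lies within $16M$ of its center. The corresponding polygon vertices are pairwise within $33M$. Vertices at cyclic distance $i$ are at least $ki/(2q)$ apart, so these vertices are pairwise at cyclic distance less than
$$w=\lfloor66qM/k\rfloor+1\le67qM/k\le q/4 .$$

A rotation by cyclic distance $i\ge w$ moves this vertex set off itself, so $\|Q_a-T^iQ_a\|_1\ge m_a$. For $1\le i<w$, repeat the rotation $\lceil w/i\rceil\le2w/i$ times, which gives a cyclic distance in $[w,2w)$. The triangle inequality then yields, in both cases,
$$\|Q_a-T^iQ_a\|_1\ge\frac{m_a}2\min\{1,i/w\}.\tag{6}$$

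Let $\tau=\min\{1,q/(8Kw)\}$. For a fixed $b$, (6) shows that the values of $g$ with $\|Q_a-T^gQ_b\|_1<m_a\tau/4$ are pairwise at cyclic distance less than $\tau w$. There are at most $2\tau w+1\le q/(2K)$ of them. So for at least half of all $g$, the term of $a$ in (5) is at least $m_a\tau/4$.

Averaging (5) over $g$ gives $7\gamma\ge\tau/16$, that is, $\tau\le112\gamma<1$. But
$$\frac q{8Kw}\ge\frac{10^5(1+\gamma K)}{536K}>112\gamma,$$
a contradiction. □

## 8. Comparing with Objective-Based Paradigms

Truncation, trimming and the use of extra centers all start from a clustering objective. The next result limits every deterministic way of approximating such an objective.

**Corollary 1.** *Fix $k\ge2$ and $p\ge1$.*

1. *Let $K<2k-s(k)$, $\alpha<\infty$ and $\varepsilon>0$. In sufficiently high Euclidean dimension, no $K$-algorithm with ratio $\alpha$ and bin mass at most $1/(4s(k))$ is $(\varepsilon,c_0/(3k^4))$-robust.*
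2. *Let $K\ge1$, $0<\gamma\le1/120$ and $\varepsilon>0$. In sufficiently high Euclidean dimension, every $(\varepsilon,\gamma)$-robust $K$-algorithm with bin mass at most $1/4$ has ratio at least $\bigl(10^{-5}k/(1+\gamma K)\bigr)^p$.*
3. *The algorithm of Theorem 2 has ratio at most $(24k)^p/\xi$, independently of $n$ and of the space.*

*Proof.* The datasets in Theorems 3 and 4 have $\mathrm{OPT}_{k,p}\le n$.

For part 1, let $\gamma=c_0/k^4$. Modify the algorithm by moving to the bin the $\lfloor\gamma n/3\rfloor$ points farthest from their centers. The result is $(\varepsilon,\gamma)$-robust, and its bin has mass at most $1/(2s(k))$. On the datasets of Theorem 3, its clusters have diameter at most $2(3\alpha/\gamma)^{1/p}$. This contradicts that theorem.

Part 2 follows from Theorem 4 and $\operatorname{cost}_p/n\ge(\operatorname{cost}_1/n)^p$.

For part 3, Markov's inequality shows that every dataset is $(k,0,r;\xi)$-clusterable with $r=2(\mathrm{OPT}_{k,p}/(\xi n))^{1/p}$. □

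For $k$-means in high dimension, part 2 says that $\gamma=O(1/K)$ forces ratio $\Omega(k^2)$. For large $k$ it also says that a constant ratio with $O(k)$ clusters lets an arbitrarily small fraction of noise reassign a constant fraction of the data.

The smallest case of Theorem 3 has an analogue in the plane.

**Example 1.** *For any $M\ge1$ and $\varepsilon>0$, no $(\varepsilon,1/20)$-robust $2$-algorithm on $\mathbb R^2$ has bin mass at most $1/4$ and cluster diameters at most $M$ on all $(2,\frac13,1;0)$-clusterable datasets.*

*Proof.* Assume $\varepsilon\le1/20$. For complex $w$ with $|w|\le(M+1)^2$, take the equal mixture of the uniform distributions on the discs of radius $1/4$ about $\pm\sqrt w$. Round locations to a grid of mesh $1/10$. The resulting weights are continuous in $w$. Round them to multiples of $1/n$, for large $n$, and realize them by slightly displaced copies as before.

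Triangulate the disc of parameters so finely that (1) supplies a renaming of error at most $3/20$ on every edge. Around a triangle, the composed renaming has error at most $9/20<3/4$, so it cannot be the swap. The composition around the boundary is therefore the identity.

On the boundary, the two groups are more than $M$ apart, and each has mass at least $1/5$ outside the bin. Each is thus one cluster, and the renamings follow the groups. One circuit of $w$ exchanges $\sqrt w$ and $-\sqrt w$, so the composition is the swap, a contradiction. □

## 9. Concluding Remarks

Without separation, a noise bin does not replace additional clusters. For balanced groups in high dimension, the number of clusters a deterministic algorithm needs lies between $2k-s(k)$ and $2k-1$. For a sufficiently small reassignment fraction, the best diameter is $\Theta(kr)$.

Several gaps remain. We do not know the exact threshold when $k$ is not a power of two. For groups of arbitrary size, our upper bound on the number of clusters is quadratic. The dimensions in Theorems 3 and 4 come from Ramsey's theorem and are very large, and the fraction $c_0/k^4$ is probably not optimal.
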